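# Exact Tests of Linear Causal Structure with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants identify causal edges under latent confounding, but the tests built on them are calibrated only approximately. We ask when a linear causal structure has an *exact* test, one that rejects with probability $\alpha$ for all coefficients and all noise distributions. For a fixed sample size we answer this for every directed acyclic graph with latent variables. Only trivial exact tests exist if and only if the observed variables have a common ancestor and the ancestors of each are connected by edges that leave latent variables. This rules out exact tests for the existence and direction of a confounded edge, and for the one-factor model. We then show that a random sample size, drawn in advance, removes the obstruction. Every polynomial cumulant constraint of every graph then has an exact test whose size needs no moment assumption. The test uses at most $n$ observations with probability tending to one and has the same local power as the Wald test.

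## 1 Introduction

Telling a causal edge from a hidden common cause is a basic task in causal discovery. In the latent-variable linear non-Gaussian acyclic model (LvLiNGAM; Hoyer et al. 2008), Chen et al. (2024) study two observed variables $X,Y$ with one latent parent $L$:

$$X=\lambda_1L+E_X,\qquad Y=\eta X+\lambda_2L+E_Y. \tag{1}$$

They show that $\eta=0$ implies the cumulant constraint

$$\mathcal C_{2,2}(X,Y)^2-\mathcal C_{1,3}(X,Y)\,\mathcal C_{3,1}(X,Y)=0, \tag{2}$$

which resembles the tetrad constraint (Silva et al. 2006). Later work gives constraints for more confounders and larger graphs (Schkoda, Robeva, and Drton 2024; Chen et al. 2025; Cai and Hara 2026).

Testing such constraints has proved harder than deriving them. Chen et al. (2024) report a Type I error near $0.3$ at nominal level $10^{-4}$, and they close by asking for a null distribution that would support a dependable test. Schkoda and Drton (2023) and Delbianco (2026) use asymptotic or bootstrap approximations. Wald approximations change at singular points of a constraint (Drton and Xiao 2016). Incomplete U-statistics handle singularities, but remain approximate and need tail conditions (Sturma, Drton, and Leung 2024). Exact tests are known for unconfounded regression (Lei and Bickel 2021).

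We consider two problems: 1) Which causal structures have an exact test? 2) When there is none, what does it cost to obtain one?

For the first problem, we give a necessary and sufficient graphical criterion (Theorem 4.3). Model (1) falls on the negative side. Any statistic of $n$ observations whose null distribution is free of unknowns has that same distribution under every density. This differs from the impossibility results of Bahadur and Savage (1956) and Shah and Peters (2020), because here conservative tests can be consistent. In classical terms, the order statistic is boundedly complete, although (2) gives an unbounded unbiased estimator of zero. Hoeffding (1977) and Mattner (1993) found this phenomenon in other families.

For the second problem, we show that the cost vanishes asymptotically if the sample size may be random (Theorem 4.5). The two theorems together parallel the results of Dantzig (1940) and Stein (1945) on the power of Student's test.

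## 2 Preliminary

### 2.1 Latent-Variable Linear Model

Let $G$ be a directed acyclic graph with $m$ nodes, of which $p$ are observed. Each node is a linear function of its parents plus its own source $S_j$, and the sources are independent. Latent nodes may have parents. With $\theta$ denoting the edge coefficients, the observed vector is

$$\mathbf V=\mathbf A(\theta)\mathbf S=\sum_{j=1}^m a_jS_j .$$

Entry $w$ of the column $a_j$ is the sum, over directed paths from $j$ to $w$, of the product of the coefficients on the path. The columns of the observed nodes form a unit triangular matrix, so $\mathbf A$ has rank $p$.

Every node counts as its own ancestor. We write $\mathrm{An}(w)$ for all ancestors of $w$, latent or observed, and $D_j$ for the observed descendants of $j$. Thus $a_j$ vanishes outside $D_j$.

Let $\mathcal M(\mathbf A)$ be the set of laws of $\mathbf{AS}$ under arbitrary source laws, and let $\mathcal M(G)=\bigcup_\theta\mathcal M(\mathbf A(\theta))$. These laws have characteristic functions

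$$\varphi(t)=\prod_j\varphi_j(a_j\cdot t). \tag{3}$$

### 2.2 Cumulants

For a multi-index $\beta$, let $\mathcal C_\beta=(-i)^{|\beta|}\partial^\beta\log\varphi(0)$. If $\omega_{j,k}$ is the $k$-th cumulant of $S_j$, then

$$\mathcal C_\beta=\mathcal C_\beta(\mathbf A,\omega):=\sum_j a_j^\beta\,\omega_{j,|\beta|}.$$

A *cumulant constraint* of $G$ is a real polynomial $q$ in the cumulants of orders $1,\dots,r$ that vanishes on $\mathcal M(G)$ whenever the sources have $r$ moments. The attainable values of $\omega$ have nonempty interior. Hence

$$q\big(\mathcal C(\mathbf A(\theta),\omega)\big)=0\quad\text{identically in }(\theta,\omega). \tag{4}$$

### 2.3 Exact Tests

Observations are independent and identically distributed, and $0<\alpha<1$. A test $\psi$ is a function of the data with values in $[0,1]$, read as the probability of rejection.

**Definition 2.1.** A test is *exact* (or similar) for a model if $\mathbb E_P\psi=\alpha$ for every $P$ in the model. It is *trivial* if $\mathbb E_Q\psi=\alpha$ for every law $Q$ on $\mathbb R^p$ with a density.

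## 3 Intuition

Consider (1) with $\eta=0$, and suppose first that the loadings are known. Rescale so that $\lambda_1=\lambda_2=1$. From three observations, form

$$(X_1+Y_2,\;X_2+Y_3,\;X_3+Y_1).$$

This vector equals $(L_1+L_2,\,L_2+L_3,\,L_3+L_1)$ plus three independent copies of $E_X+E_Y$. It is therefore exchangeable for all source laws, whereas for general data it is only cyclically symmetric. After ties are broken at random, the cyclic orientation of its entries is a fair coin.

The reason is visible in (3). Two lists of frequencies with the same projections on every column give the same product of values of $\varphi$. When the loadings are unknown, no two different lists match for all loadings. Constraint (2) escapes this difficulty by using derivatives of $\varphi$. Derivatives correspond to unbounded statistics, however, and a test is bounded.

A random sample size gives a way around. The derivatives of $\log\varphi$ can be moved onto a smooth weight function. The resulting smoothed cumulants satisfy every cumulant constraint exactly and need no moments. With a random sample size, smooth functions of them have bounded unbiased estimators.

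## 4 Proposed Method

### 4.1 Parameters Estimation

We begin with a specified mixing matrix. A *switching pair* of size $k$ consists of two different multisets $\{t_1,\dots,t_k\}$ and $\{t'_1,\dots,t'_k\}$ in $\mathbb R^p$ such that the multisets $\{a_j\cdot t_l\}_l$ and $\{a_j\cdot t'_l\}_l$ agree for every $j$. The notion comes from discrete tomography (see Matoušek, Přívětivý, and Škovroň 2008). Let $s(\mathbf A)$ be the smallest size of a switching pair.

**Theorem 4.1.** *Let $p\ge2$.*

*(a) A nontrivial exact test for $\mathcal M(\mathbf A)$ from $n$ observations exists if and only if $n\ge s(\mathbf A)$. Always $s(\mathbf A)\le2^{m-1}$. For three pairwise non-parallel columns in $\mathbb R^2$, $s(\mathbf A)=3$.*

*(b) There is a permutation test that is exact for $\mathcal M(\mathbf A)$ at every $n$. It is consistent against $\mathbf A'\mathbf S'$ whenever the columns of $\mathbf A'$ are pairwise non-parallel and the column of some nondegenerate non-Gaussian source is not a multiple of any column of $\mathbf A$.*

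Inverting this test, in the manner of Anderson and Rubin (1949), gives a joint confidence set for $\theta$ with coverage exactly $1-\alpha$ under all source laws. A test of causal structure must also cope with unknown $\theta$.

### 4.2 Testability

Call $G$ *latent-connected* if, for every observed $w$, the subgraph on $\mathrm{An}(w)$ is connected after all edges leaving observed nodes are deleted. Directions are ignored when judging connectivity. Model (1) is latent-connected with or without its edge. So is every measurement model, in which observed variables have no children.

For these graphs we can determine what an exact test is able to detect.

**Theorem 4.2.** *Let $G$ be latent-connected, and let $\psi$ be an exact test for $\mathcal M(G)$ with a fixed sample size. Let $Q$ be a law with a density that is the law of $\sum_j\mathbf U_j$, where the $\mathbf U_j$ are arbitrary independent random vectors and $\mathbf U_j$ vanishes outside $D_j$. Then $\mathbb E_Q\psi=\alpha$.*

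*It suffices that $\psi$ be exact for $\theta$ in a nonempty open set and for source densities in an $L^1$-dense class.*

The last sentence shows that the conclusion survives the assumptions that the sources are smooth, non-Gaussian and have all moments. It leads to the criterion for arbitrary graphs.

**Theorem 4.3.** *Let $G$ be any directed acyclic graph with latent variables.*

*(a) Every exact test for $\mathcal M(G)$, at every fixed sample size, is trivial if and only if $G$ is latent-connected and some node is an ancestor of all observed variables.*

*(b) Let $G$ be latent-connected, and let $G'$ be another graph on the same observed variables. Some fixed-sample exact test for $\mathcal M(G)$ has power above $\alpha$ against some law of $\mathcal M(G')$ with a density if and only if some set of observed variables has a common ancestor in $G'$ but none in $G$.*

**Corollary 4.4.** *Let the null hypothesis be model (1) with no edge, or with an edge in a specified direction, and fix the sample size. A statistic that has the same distribution under all null laws has that distribution under every density. Moreover, every nontrivial level-$\alpha$ test of $\eta=0$ has power below $\alpha$ at some law with $\eta\ne0$.*

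### 4.3 Testing Algorithm

Fix any graph $G$ and a cumulant constraint $q$. Let $\epsilon=1/\log(n+2)$. Let $w_\epsilon(t)=\epsilon^{-p}w(t/\epsilon)$, where $w$ is a smooth even density supported in the unit ball. For a law $P$, put

$$\tau(P)=P\big(|\mathbf V|>1/(10\epsilon)\big).$$

If $\tau(P)\le1/5$, then $|\varphi_P(t)-1|\le1/2$ for $|t|\le\epsilon$. We can then define the real *smoothed cumulants*

$$\widetilde{\mathcal C}_\beta(P)=i^{|\beta|}\int\log\varphi_P(t)\,\partial^\beta w_\epsilon(t)\,dt .$$

They average the off-origin derivatives of $\log\varphi$ used by Yeredor (2000) and by Goyal, Vempala, and Xiao (2014).

Choose a smooth function $\chi$ equal to $1$ on $[0,1/10]$ and to $0$ on $[1/6,1]$. Set

$$\Psi(P)=\chi(\tau(P))\,q\big(\widetilde{\mathcal C}(P)\big),$$

with $\Psi(P)=0$ when $\tau(P)\ge1/6$. Write $\Psi'_P,\Psi''_P,\dots$ for derivatives with respect to $P$, and $\delta_v$ for a point mass. Define

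$$H(P)=\int\Psi''_P(\delta_v-P,\delta_v-P)\,P(dv),\qquad \Psi_k(P)=\Psi(P)-\frac{H(P)}{2k}.$$

Let $N=\lceil n^{2/5}\rceil$ and $M=\lfloor n/N\rfloor$. If $M<3$, reject with probability $\alpha$. Otherwise put $\gamma=1/\log M$. With $\zeta$ standard normal and $\Pr(|\zeta|>z)=\alpha$, define

$$u(x,y)=\gamma\alpha+(1-\gamma)\Pr\Big(\big|x+\sqrt{1+2\gamma-y}\;\zeta\big|>z\sqrt{1+2\gamma}\Big).$$

The test has four steps.

1) Split the first $MN$ observations into $M$ blocks of size $N$. Let $U_i$ be $\Psi_N$ evaluated at the empirical law of block $i$.

2) Independently for each block, and independently of the data, draw $k\in\{N,2N,4N,\dots\}$ with probability $1/(2k^2)$. With the remaining probability draw nothing. If $k$ is drawn, take $2k$ fresh observations with empirical law $\hat P$, and add $2k^2\Delta_k$ to $U_i$. Here
$$\Delta_k=\Psi_{2k}(\hat P)-\mathbb E^*\Psi_k(P^*),$$
and $\mathbb E^*$ averages over the empirical laws $P^*$ of all subsamples of size $k$.

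3) Appendix A.5 gives a bound $|U_i|\le K_n$ that does not depend on the data or their law. Let $M_0=\lfloor M^{7/8}\rfloor$. Let $\hat v$ be the larger of $K_n^2M^{-3/4}$ and the mean of $U_1^2,\dots,U_{M_0}^2$. Put $\xi_i=U_i/\sqrt{M\hat v}$.

4) Start from $(x,y,\Pi)=(0,0,\alpha)$. For $i=M_0+1,\dots,M$, let $c$ be $\partial_xu(x,\min(y,1+\gamma))$, clipped so that $|c|\le M^{1/8}\min(\Pi,1-\Pi)$. Add $(\xi_i,\xi_i^2,c\,\xi_i)$ to $(x,y,\Pi)$. At the end, reject with probability $\Pi$.

Step 2 combines randomized debiasing (Rhee and Glynn 2015) with the subsample averaging used in Bernoulli factories (Nacu and Peres 2005). Step 4 uses the betting form of Lindeberg's argument (Shafer and Vovk 2001). It is close to the sequential $z$-test of Koning and van Meer (2025). Romano and Wolf (2000) obtained conservative and efficient inference for a bounded mean.

The *Wald test* of $q$ rejects when $\sqrt n\,|q(\hat{\mathcal C})|>z\hat\sigma$. Here $\hat{\mathcal C}$ holds the sample cumulants of the first $n$ observations, and $\hat\sigma$ consistently estimates the asymptotic standard deviation $\sigma$.

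**Theorem 4.5.** *For every graph $G$ and every cumulant constraint $q$ of order at most $r$, the test above has the following properties.*

*(a) For every $n$, it rejects with probability exactly $\alpha$ under every law in $\mathcal M(G)$.*

*(b) Its sample size is independent of the data, has mean at most $n+2n^{1/5}$, and exceeds $n$ with probability at most $n^{-1/5}$.*

*(c) It is consistent against every law with $r$ moments and $q(\mathcal C)\ne0$.*

*(d) Let $\mathbf V=\mathbf A_n\mathbf S$, where $\sqrt n(\mathbf A_n-\mathbf A(\theta))$ converges, the source laws are fixed and have $2r$ moments, and $\sigma>0$. Then this test and the Wald test make the same decision with probability tending to one.*

*(e) Modify the test to accept whenever Step 2 draws anything. The modified test uses at most $n$ observations, satisfies (c) and (d), and has rejection probability in $[\alpha-n^{-1/5},\alpha]$ throughout $\mathcal M(G)$.*

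Part (d) covers an added edge of strength proportional to $n^{-1/2}$. Part (a) covers heavy-tailed, discrete and Gaussian sources, and all singular points of $q$.

Taking $q$ from (2) gives an exact test for the edge. Applying it to $(X,Y-\eta X)$ gives an exact confidence set for $\eta$. For the direction, take $q=\det(\mathcal C_{5-i-j,\,i+j})_{i,j=0}^2$, which vanishes when there is one confounder and $Y$ does not cause $X$ (Chen et al. 2025).

## 5 Discussion and Conclusion

We have characterized the linear causal structures that admit a nontrivial exact test at a fixed sample size. For a confounded pair, no informative statistic has a known null distribution. Exactness can be recovered by specifying the coefficients or by drawing the sample size at random. The second remedy applies to every cumulant constraint and preserves its local power. By Theorem 4.3, the random sample size cannot in general be bounded.

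Our tests are randomized and their power guarantees are asymptotic. We have not tuned the constants or run simulations. The subsample average in Step 2 is expensive, although the test in Theorem 4.5(e) never computes it. For graphs that are not latent-connected, exact tests exist, but a full description of the alternatives they detect remains open.

# Appendix

## A Proofs

The *spectrum* $\operatorname{sp}f$ of a bounded measurable function is the support of its distributional Fourier transform. It is empty only if $f=0$ almost everywhere. We use three standard facts.

**(F1)** Suppose a bounded function of several independent samples is symmetric within each sample and has mean zero for all sampling densities. Then it vanishes almost everywhere. Indeed, substitute $c_1f_1+\dots+c_nf_n$ for each density and extract the coefficient of $c_1\cdots c_n$. This shows that the function integrates to zero against every product of densities.

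**(F2)** If $L$ is a surjective linear map, then $\operatorname{sp}(g\circ L)$ lies in the range of the adjoint $L^*$.

**(F3)** If $f$ is bounded and continuous, with compact spectrum inside a linear subspace $F$, then $f(x+v)=f(x)$ for all $v\perp F$. Indeed, by the Paley–Wiener–Schwartz theorem, $c\mapsto f(x+cv)$ is entire and of polynomial growth. It is therefore a polynomial, and it is bounded on the real line.

We store a sample as an $n\times p$ matrix and write permutations as $n\times n$ matrices. Let $\Gamma$ be the group of $m$-tuples $\pi=(\pi_1,\dots,\pi_m)$ of permutations.

### A.1 Proof of Theorem 4.1

**(a) The "if" part.** Given a switching pair of size $k\le n$, put

$$g=\exp\Big(i\sum_{l\le k}t_l\cdot\mathbf V_l\Big)-\exp\Big(i\sum_{l\le k}t'_l\cdot\mathbf V_l\Big). \tag{5}$$

By (3), $g$ has mean zero on $\mathcal M(\mathbf A)$. Its symmetrization is a nonzero combination of distinct characters, so by (F1) its mean is nonzero under some density. Adding a small multiple of its real or imaginary part to $\alpha$ gives a nontrivial exact test.

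**The "only if" part.** Let $n<s(\mathbf A)$, let $\psi$ be exact, and let $g$ be the symmetrization of $\psi-\alpha$. For $x=(x_1,\dots,x_m)\in(\mathbb R^n)^m$, put $f(x)=g(\sum_jx_ja_j^\top)$. By (F1),

$$\sum_{\pi\in\Gamma}f\circ\pi=0\quad\text{a.e.} \tag{6}$$

By (F2), every point of $\operatorname{sp}f$ has the form $(Ta_j)_j$ for an $n\times p$ matrix $T$.

Suppose $\operatorname{sp}f$ is nonempty. Choose $\xi=(Ta_j)_j$ in it whose stabilizer $\Gamma_\xi$ has the fewest elements. Nearby points have stabilizers contained in $\Gamma_\xi$. By minimality, nearby points of $\operatorname{sp}f$ lie in the subspace $F$ fixed by $\Gamma_\xi$.

If $\xi\in\operatorname{sp}(f\circ\pi)$, then $\pi\xi=(T'a_j)_j$ for some $T'$. The rows of $T$ and $T'$ then have the same projections on every column. Since $n<s(\mathbf A)$, we have $T'=\rho T$ for a permutation $\rho$. Hence $\pi=(\rho,\dots,\rho)\pi'$ with $\pi'\in\Gamma_\xi$. The symmetry of $g$ gives $f\circ\pi=f\circ\pi'$.

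Convolve (6) with a Schwartz function $k$ whose Fourier transform is radial about $\xi$, nonzero at $\xi$, and supported in a small ball. Only the terms just described survive, and each becomes $(f*k)\circ\pi'$. The spectrum of $f*k$ is a compact subset of $F$, and $\pi'x-x\perp F$. By (F3), every surviving term equals $f*k$. Thus $f*k=0$, which contradicts $\xi\in\operatorname{sp}f$.

So $f=0$ almost everywhere. Since $\mathbf A$ has rank $p$, also $g=0$ almost everywhere, and $\psi$ is trivial.

**The values of $s(\mathbf A)$.** For $v_j\perp a_j$ and $J\subseteq\{1,\dots,m\}$, put $t_J=t+\sum_{j\in J}v_j$. Adding or removing $j$ changes the parity of $|J|$ and preserves $a_j\cdot t_J$. The even and odd points therefore have the same projections. The points are distinct if the $v_j$ are nonzero with rapidly increasing lengths. Hence $s(\mathbf A)\le2^{m-1}$.

Three pairwise non-parallel directions in the plane can be mapped linearly to $(1,0),(0,1),(1,1)$. Then $\{(0,1),(1,2),(2,0)\}$ and $\{(1,0),(2,1),(0,2)\}$ form a switching pair. A pair of size two would have a common midpoint, and its half-differences would satisfy $a_j\cdot d=\pm a_j\cdot d'$. Two of the three signs agree, so $d=\pm d'$ and the multisets coincide. Size one is impossible because the columns span the plane.

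**(b)** Let $O_j$ be the orthogonal projection onto $a_j^\perp$. Index a block of $2^{m-1}$ observations by the even sets $J$, and form

$$R=\Big(\sum_J\mathbf V_J,\;O_1\sum_{J\ni1}\mathbf V_J,\;\dots,\;O_m\sum_{J\ni m}\mathbf V_J\Big).$$

Form $R'$ in the same way from another block, indexed by the odd sets. At $(t,h_1,\dots,h_m)$, their characteristic functions are $\prod_{|J|\text{ even}}\varphi(t_J)$ and $\prod_{|J|\text{ odd}}\varphi(t_J)$, where $v_j=O_jh_j$. So $R$ and $R'$ have the same law under $\mathcal M(\mathbf A)$.

Apply the multivariate Smirnov permutation test to equally many independent copies of $R$ and $R'$, randomizing at ties. If $n<2^m$, reject with probability $\alpha$. This test is exact, and it is consistent whenever the two laws differ (Bickel 1969).

Suppose the two laws agree under $\mathbf A'\mathbf S'$, and let $a'_1$ be the column in the statement. Let $\psi_l$ be the logarithm of the characteristic function of $S'_l$ near zero. Then taking successive differences along any small $v_1\perp a_1,\dots,v_m\perp a_m$ annihilates $\sum_l\psi_l(a'_l\cdot t)$ near the origin.

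Choose these vectors with $a'_1\cdot v_j=c$. For each $l>1$, take one more difference along a vector orthogonal to $a'_l$ whose inner product with $a'_1$ is $c$. Only $\psi_1$ remains, so its differences of some fixed order vanish for all small $c$. Being continuous, $\psi_1$ is a polynomial near zero. By Marcinkiewicz's theorem, $S'_1$ is Gaussian or constant, a contradiction. This is the classical Darmois–Skitovich argument (Kagan, Linnik, and Rao 1973). ∎

### A.2 Proof of Theorem 4.2

For an $n\times p$ matrix $T$, let $T_w$ be its column $w$. Let $T_D$ be $T$ with the columns outside $D$ set to zero.

**Lemma A.1.** *Let $G$ be latent-connected, and fix $T$. Every nonempty open set of coefficients contains a $\theta$ with the following property. If a matrix $T'$ and $\pi\in\Gamma$ satisfy $T'a_j=\pi_jTa_j$ for all $j$, then $T'_{D_j}=\pi_jT_{D_j}$ for all $j$.*

*Proof.* For a latent node $L$ we have $a_L=\sum_c\theta_{cL}a_c$, where $c$ ranges over the children of $L$. For each $L$ and $\pi$, consider the vector polynomial

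$$F_{L,\pi}(\theta)=\sum_c\theta_{cL}(\pi_c-\pi_L)\,T\,a_c(\theta).$$

There are finitely many of these. Choose $\theta$ at which none vanishes unless it vanishes identically.

Let $T'$ and $\pi$ satisfy the hypothesis. Then $F_{L,\pi}(\theta)=T'a_L-\pi_LTa_L=0$, so $F_{L,\pi}$ is the zero polynomial. Distinct directed paths from $L$ give distinct monomials. The path $L\to c\to\dots\to w$ has coefficient $(\pi_c-\pi_L)T_w$. Therefore

$$\pi_cT_w=\pi_LT_w\quad\text{for every edge }L\to c\text{ with }L\text{ latent and }c\in\mathrm{An}(w).$$

By latent-connectedness, $\pi_jT_w=\pi_wT_w$ for every $j\in\mathrm{An}(w)$. The matrix $T''$ with columns $\pi_wT_w$ thus satisfies $T''_{D_j}=\pi_jT_{D_j}$ for all $j$. It follows that $T''a_j=T'a_j$ for all $j$. Since $\mathbf A$ has rank $p$, $T'=T''$. ∎

**Step 1: a symmetrized function.** Put $g=\psi-\alpha$. Let $\mathcal U$ be the Euclidean space of tuples $U=(U_1,\dots,U_m)$, where $U_j$ is an $n\times p$ matrix whose columns outside $D_j$ vanish. Define

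$$\Sigma_\pi U=\sum_j\pi_jU_j,\qquad h=\sum_{\pi\in\Gamma}g\circ\Sigma_\pi .$$

We will show that $h=0$ almost everywhere.

For a coefficient vector $\theta$, define $\iota:(\mathbb R^n)^m\to\mathcal U$ by $\iota x=(x_ja_j^\top)_j$. Its adjoint is $\iota^*\xi=(\xi_ja_j)_j$. Every map $\Sigma_\pi\iota$ is surjective, because $\mathbf A$ has rank $p$.

Since $g$ is bounded, exactness extends from an $L^1$-dense class to all source densities. By (F1),

$$h\circ\iota=0\quad\text{a.e.} \tag{7}$$

for every $\theta$ in the given open set.

By (F2), $\operatorname{sp}h$ lies in the finite union of the subspaces

$$\mathcal F_\pi=\operatorname{range}\Sigma_\pi^*=\big\{(\pi_j^{-1}T_{D_j})_j:\;T\in\mathbb R^{n\times p}\big\}.$$

The map $\iota^*$ is injective on each $\mathcal F_\pi$, because $\Sigma_\pi\iota$ is surjective.

**Step 2: choosing a frequency and the coefficients.** Suppose $\operatorname{sp}h$ is nonempty. Choose $\xi\in\operatorname{sp}h$ that lies in the fewest subspaces $\mathcal F_\pi$. The group $\Gamma$ preserves $h$ and permutes these subspaces transitively. We may therefore assume that $\xi=(T_{D_j})_j\in\mathcal F_{\mathrm{id}}$.

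Points near $\xi$ lie in no $\mathcal F_\pi$ that misses $\xi$. By minimality, points of $\operatorname{sp}h$ near $\xi$ lie in every $\mathcal F_\pi$ that contains $\xi$. In particular, they lie in $\mathcal F_{\mathrm{id}}$.

Now choose $\theta$ for this $T$ by Lemma A.1. The lemma says that $\xi$ is the only point of $\bigcup_\pi\mathcal F_\pi$ that $\iota^*$ maps to $\iota^*\xi$.

**Step 3: localization.** Let $k$ be a Schwartz function on $(\mathbb R^n)^m$. Choose it so that $\hat k$ is nonzero at $\iota^*\xi$ and supported in a small ball around that point. Put

$$h_k(U)=\int h(U-\iota x)\,k(x)\,dx .$$

Each summand of $h_k$ is $g$ convolved with the image of $k$ under $\Sigma_\pi\iota$, and then composed with $\Sigma_\pi$. That image is an integrable function, so $h_k$ is bounded and continuous. By (7), $h_k$ vanishes everywhere on the range of $\iota$.

The Fourier transform of $h_k$ is $(\hat k\circ\iota^*)\,\hat h$. Hence $\xi\in\operatorname{sp}h_k$.

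Recall that $\iota^*$ is injective on each $\mathcal F_\pi$, and that $\xi$ is the only preimage of $\iota^*\xi$ in their union. Shrinking the ball therefore confines $\operatorname{sp}h_k$ to any prescribed neighborhood of $\xi$. By Step 2, we can make $\operatorname{sp}h_k$ a compact subset of $\mathcal F_{\mathrm{id}}$.

By (F3), $h_k$ is invariant under translations in $\mathcal F_{\mathrm{id}}^\perp$. Injectivity of $\iota^*$ on $\mathcal F_{\mathrm{id}}$ gives

$$\operatorname{range}\iota+\mathcal F_{\mathrm{id}}^\perp=\mathcal U .$$

So $h_k$ vanishes identically, which contradicts $\xi\in\operatorname{sp}h_k$. Thus $h=0$ almost everywhere.

**Step 4: conclusion.** If each $\mathbf U_j$ has a density on $\mathbb R^{D_j}$, then $\mathbb E_Qg=|\Gamma|^{-1}\mathbb Eh=0$. In general, add independent Gaussian noise on $\mathbb R^{D_j}$ to each $\mathbf U_j$, and let its variance tend to zero. Since $Q$ has a density, the perturbed laws converge to $Q$ in total variation. Hence $\mathbb E_Qg=0$. ∎

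### A.3 Proof of Theorem 4.3

We first construct two kinds of exact tests.

**1) A set without a common ancestor.** Suppose a set $D$ of observed variables has no common ancestor in $G$. For $t\in\mathbb R^p$ and $J\subseteq D$, let $t^J$ equal $t$ on $J$ and zero elsewhere.

For each node $j$ there is some $w\in D\setminus D_j$. Adding or removing $w$ preserves $a_j\cdot t^J$ for every $\theta$. The statistic (5), built from the even and odd subsets of $D$, therefore has mean zero throughout $\mathcal M(G)$.

Suppose it also has mean zero, for every $t$, under a law $Q$ with all moments. Then $\sum_J(-1)^{|J|}\log\varphi_Q(t^J)=0$ near the origin. Differentiating once in each coordinate of $D$ gives

$$\mathrm{Cum}_Q(V_w:w\in D)=0,$$

the multi-trek constraint of Robeva and Seby (2021).

Now let $G'$ be any graph in which $D$ has a common ancestor. With positive coefficients and exponential sources, $G'$ gives a law $Q$ with a density for which this cumulant is positive. Some statistic (5) then has nonzero mean under $Q$. Choosing the sign of its real or imaginary part gives an exact test for $\mathcal M(G)$ with power above $\alpha$ at $Q$.

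**2) A graph that is not latent-connected.** Suppose $\mathrm{An}(w)$ splits into several components when the edges leaving observed nodes are deleted. Each component contains an observed node, since a latent node is joined to the first observed node on a path to $w$.

List the observed nodes of $\mathrm{An}(w)$ in causal order. Let $v$ be the earliest one outside the component of the first. Let $W$ be the nonempty set of its predecessors in this list.

Substituting out the latent nodes writes each listed variable as a linear function of earlier listed variables plus an error. That error involves only sources in the variable's own component. Hence

$$V_v=b\cdot\mathbf V_W+\varepsilon,$$

where $\varepsilon$ is independent of $\mathbf V_W$.

We eliminate $b$ by a symmetry argument, in the spirit of Lei and Bickel (2021). Take $|W|+1$ pairs of observations, and let $\Delta$ denote differences within pairs. Fix $w_1\in W$, and put

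$$d=\det[\Delta\mathbf V_W,\;\Delta V_v],\qquad d_0=\det[\Delta\mathbf V_W,\;\Delta(V_{w_1}^2)].$$

Under $\mathcal M(G)$ we have $d=\det[\Delta\mathbf V_W,\Delta\varepsilon]$. Swapping the errors within every pair preserves the joint law, fixes $d_0$, and negates $d$. So $\operatorname{sign}(d\,d_0)$ has mean zero.

Now let the other coordinates be independent Gaussians, and let $V_v=V_{w_1}^2+c\,\zeta$ with $\zeta$ another independent Gaussian. Since $d_0$ is a nonzero polynomial, the mean of $\operatorname{sign}(d\,d_0)$ tends to one as $c\to0$. This gives a nontrivial exact test.

**Proof of (a).** If $G$ is latent-connected and some $D_j$ contains all observed variables, then every law with a density has the form in Theorem 4.2. So every exact test is trivial. If either condition fails, construction 1) or 2) gives a nontrivial exact test.

**Proof of (b).** The "if" part is construction 1). For the converse, suppose every set with a common ancestor in $G'$ has one in $G$. Then the observed descendants of each node of $G'$ lie in some $D_j$. Grouping the sources of $G'$ accordingly puts every law of $\mathcal M(G')$ in the form required by Theorem 4.2. ∎

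### A.4 Proof of Corollary 4.4

These graphs are latent-connected, and $L$ is an ancestor of both variables. The proof of Theorem 4.2 applies to every bounded $g$ with mean zero under the null. Applying it to centered indicators of events determined by the statistic gives the first claim.

For the second claim, suppose a level-$\alpha$ test has power at least $\alpha$ whenever $\eta\neq0$. If the sources have densities, the law in (1) is continuous in $\eta$ in total variation. Letting $\eta\to0$ shows that the test rejects with probability exactly $\alpha$ at all such null laws. By Theorem 4.2, it is trivial. ∎

### A.5 Proof of Theorem 4.5

**Step 1: $\Psi$ vanishes on the model.** Let $P$ be the law of $\mathbf{AS}$, with $\tau(P)\le1/5$. By (3), $\log\varphi_P(t)=\sum_j\psi_j(a_j\cdot t)$ for $|t|\le\epsilon$, where $\psi_j$ is the continuous logarithm of $\varphi_j$ with $\psi_j(0)=0$.

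For $a_j\ne0$, let $w_j$ be the density of $a_j\cdot t$ when $t$ has density $w_\epsilon$. Then

$$\int\psi_j(a_j\cdot t)\,\partial^\beta w_\epsilon(t)\,dt=a_j^\beta\int\psi_j(s)\,w_j^{(|\beta|)}(s)\,ds .$$

For smooth $\psi_j$ this follows by integrating both sides by parts. It extends to continuous $\psi_j$ by uniform approximation. Therefore

$$\widetilde{\mathcal C}(P)=\mathcal C(\mathbf A,\tilde\omega),\qquad \tilde\omega_{j,k}=i^k\int\psi_j\,w_j^{(k)} . \tag{8}$$

By (4), $\Psi=0$ on all of $\mathcal M(G)$.

**Step 2: smoothness.** For a signed measure $\nu$ with Fourier transform $\hat\nu$, put

$$\|\nu\|=|\tau(\nu)|+\Big(\epsilon^{-p}\int_{|t|\le\epsilon}|\hat\nu(t)|^4\,dt\Big)^{1/4}.$$

Where $\tau\le1/5$, the $l$-th derivative of $\widetilde{\mathcal C}_\beta$ in directions $\nu_1,\dots,\nu_l$ is a constant times

$$\int\hat\nu_1\cdots\hat\nu_l\;\varphi_P^{-l}\;\partial^\beta w_\epsilon\,dt .$$

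There $|\varphi_P|\ge1/2$ and $|\partial^\beta w_\epsilon|=O(\epsilon^{-p-r})$. Hölder's inequality and the chain rule give, for all laws $P$,

$$|\Psi_P^{(l)}(\nu_1,\dots,\nu_l)|\le C_n\prod_{i\le l}\|\nu_i\|,\qquad 0\le l\le4. \tag{9}$$

Here $C_n=C\epsilon^{-c}$, where $C$ and $c$ depend only on $p,q,w,\chi$. Thus $C_n$ grows at most like a power of $\log n$.

Let $\nu$ be the difference between the empirical law of $k$ draws and the population law. Fourth-moment bounds for averages of bounded variables give $\mathbb E\|\nu\|^4=O(k^{-2})$, uniformly in the population. The same bound holds for sampling without replacement, since this does not increase the mean of a convex function of a sample sum (Hoeffding 1963, Theorem 4).

**Step 3: bounded unbiased estimates.** Fix any $2k$ observations with empirical law $\hat P$, and put $\nu=P^*-\hat P$. Replacing the subsample by its complement negates $\nu$. So terms of odd degree in $\nu$ have $\mathbb E^*$-mean zero. For any bilinear form $B$, the finite-population covariance formula gives

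$$\mathbb E^*B(\nu,\nu)=\frac1{2k-1}\int B(\delta_v-\hat P,\delta_v-\hat P)\,\hat P(dv). \tag{10}$$

Taylor's formula with fourth-order remainder now yields

$$\mathbb E^*\Psi(P^*)=\Psi(\hat P)+\frac{H(\hat P)}{4k-2}+O(C_nk^{-2}).$$

Write $H(P)=\int b_P\,dP$, where $b_P(v)=\Psi''_P(\delta_v-P,\delta_v-P)$. By (9), $b_P(v)$ has two derivatives in $P$ of size $O(C_n)$, uniformly in $v$. Hence

$$H(P^*)=\int\Big(b_{\hat P}+b'_{\hat P}(\nu)+O(C_n\|\nu\|^2)\Big)\,d(\hat P+\nu).$$

The linear terms have mean zero, and (10) bounds the bilinear term. So $\mathbb E^*H(P^*)=H(\hat P)+O(C_n/k)$.

Since $\frac1{4k-2}-\frac1{2k}=-\frac1{4k}+O(k^{-2})$, these two expansions give

$$|\Delta_k|=O(C_nk^{-2})\quad\text{for every data set.}$$

Thus $|U_i|\le K_n$, where $K_n$ is a constant multiple of $C_n$.

Let $e_k$ be the mean of $\Psi_k$ at the empirical law of $k$ independent draws from $P$. Then $\mathbb E\Delta_k=e_{2k}-e_k$, and $e_k\to\Psi(P)$ by (9). The sum over $k=N,2N,4N,\dots$ telescopes, so

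$$\mathbb E_PU_i=e_N+\sum_k(e_{2k}-e_k)=\Psi(P)\quad\text{for every law }P. \tag{11}$$

**Step 4: proof of (a) and (b).** The $U_i$ are independent and identically distributed, and $|\xi_i|\le M^{-1/8}$. The clipping therefore keeps $\Pi$ in $[0,1]$. Both $\hat v$ and the multiplier $c$ depend only on earlier blocks.

Under $\mathcal M(G)$, Step 1 and (11) give $\mathbb EU_i=0$. So $\Pi$ is a martingale started at $\alpha$, which proves (a).

The probability that Step 2 of the algorithm draws anything is at most $M\sum_k1/(2k^2)\le nN^{-3}\le n^{-1/5}$. The expected number of fresh observations is $M\sum_k1/k=2M/N\le2n^{1/5}$. This proves (b).

**Step 5: the martingale follows the normal test.** Consider any sequence of laws with $v:=\mathbb EU_i^2\ge K_n^2M^{-3/4}$. We have $\operatorname{Var}(U_i^2)\le K_n^2v$. By Chebyshev's inequality, both $\hat v/v$ and the final value of $y$ equal $1+O_P(M^{-1/16})$. Hence, with probability tending to one, $y\le1+\gamma$ throughout the run.

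On this range, $u(0,0)=\alpha$ and

$$\partial_yu+\tfrac12\partial_x^2u=0,\qquad \gamma\alpha\le u\le1-\gamma(1-\alpha),\qquad |\partial_xu|=O(\gamma^{-1/2}).$$

The derivatives $\partial_x^3u$, $\partial_x\partial_yu$ and $\partial_y^2u$ are $O(\gamma^{-2})$. Taylor's formula gives

$$u(x+\xi,y+\xi^2)-u(x,y)=\partial_xu(x,y)\,\xi+O(\gamma^{-2}|\xi|^3).$$

Until the first clipping, summing this identity shows that

$$|\Pi-u(x,y)|=O(\gamma^{-2}M^{-1/8})=o(\gamma).$$

The clipping threshold is then at least a constant times $\gamma M^{1/8}$, which exceeds $|\partial_xu|$ for large $n$. By induction, no clipping occurs.

At the end, $\Pi=u(x,y)+o_P(1)$, and $1+2\gamma-y\to0$ in probability. Suppose the final $x$ has a continuous limit law, or $|x|\to\infty$ in probability. Then

$$\Pi=\mathbf 1\{|x|>z\}+o_P(1). \tag{12}$$

**Step 6: proof of (c).** For a fixed law with $r$ moments, $\tau(P)\to0$. Integration by parts gives $\widetilde{\mathcal C}\to\mathcal C$. So $\mathbb EU_i\to q(\mathcal C)\ne0$, and Step 5 applies. The mean of the $U_i$ is $q(\mathcal C)+o_P(1)$, and $\hat v\le K_n^2$. Hence $|x|\to\infty$ in probability, and (12) proves (c).

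**Step 7: proof of (d) and (e).** Let $P_n$ be the law of $\mathbf A_n\mathbf S$, and write $\mathbf A=\mathbf A(\theta)$. For large $n$, $\chi=1$ near $\tau(P_n)$. Integration by parts in (8) gives $\tilde\omega\to\omega$.

The polynomial $q(\mathcal C(\cdot,\cdot))$ vanishes whenever its first argument is $\mathbf A$. Expanding in that argument shows that $\sqrt n\,\Psi(P_n)$ and $\sqrt n\,q(\mathcal C(P_n))$ have the same finite limit $\delta$.

The influence function of $\Psi$ at $P_n$ is

$$\ell_n(v)=\Psi'_{P_n}(\delta_v-P_n)=\sum_\beta\frac{\partial q}{\partial\mathcal C_\beta}(\widetilde{\mathcal C})\,(-i)^{|\beta|}\int\partial_t^\beta\Big(\frac{e^{it\cdot v}}{\varphi_{P_n}(t)}\Big)w_\epsilon(t)\,dt .$$

Let $\ell$ be the influence function of $q(\mathcal C)$ at the law of $\mathbf{AS}$, so that $\mathbb E\ell^2=\sigma^2$. Then $\ell_n(\mathbf A_n\mathbf S)\to\ell(\mathbf{AS})$ pointwise, with a bound $C(1+|\mathbf S|)^r$. The convergence therefore holds in $L^2$.

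By (9) and (11),

$$U_i=\Psi(P_n)+\frac1N\sum_{l\in\text{block }i}\ell_n(\mathbf V_l)+\rho_i,\qquad \mathbb E\rho_i=0,\quad \mathbb E\rho_i^2=O(C_n^2N^{-2}).$$

The remainder $\rho_i$ includes the random correction, which has size $O(C_n)$ and occurs with probability at most $N^{-2}$.

It follows that $v=(\sigma^2+o(1))/N$. This has order $n^{-2/5}$, so it eventually exceeds $K_n^2M^{-3/4}$, which has order $K_n^2n^{-9/20}$. Step 5 therefore applies. The blocks used in the martingale contain all but $o(n)$ of the first $n$ observations. Hence

$$x=\frac1\sigma\Big(\delta+\frac1{\sqrt n}\sum_{l=1}^n\ell(\mathbf{AS}_l)\Big)+o_P(1).$$

By the delta method, the Wald statistic $\sqrt n\,q(\hat{\mathcal C})/\hat\sigma$ has the same expansion. Their common limit law is normal with variance one, so (12) proves (d).

Finally, the test in (e) differs from the original only by accepting on an event of probability at most $n^{-1/5}$. Part (e) follows from (a), (c) and (d). ∎
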